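# Strategic Classification with Two Unknown Manipulation Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic batch learning, a learner publishes classifiers and infers from unlabeled responses how agents can manipulate their features. Lechner, Urner and Ben-David (2023) reach excess strategic loss $\epsilon$ in $O(\log\frac1\epsilon)$ rounds when the candidate manipulation graphs are totally ordered and two VC-dimensions are finite. This covers a known cost function with one unknown budget. We show that a second unknown budget, for a second group of agents, can increase the number of rounds exponentially. Our example uses halfspaces in dimension $O(1/\epsilon^3)$, a known convex cost and a known Gaussian mixture. On it, every learner with batches of size $\mathrm{poly}(1/\epsilon)$ needs $\tilde\Omega(1/\epsilon)$ rounds, even if it is randomized and improper. We also show that this rate is optimal. For any fixed number $k\ge2$ of groups, VC-dimensions at most $d$ and polynomial sample sizes, the worst-case round complexity of improper learning is $\min\{d,1/\epsilon\}$ up to factors polylogarithmic in $1/\epsilon$.

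## 1. Introduction

Suppose that a foundation publishes the criteria for a scholarship every year. It knows how much effort each way of polishing an application takes, but not how much effort applicants are willing to spend. It can therefore publish a rule and watch the response. If the rule is gamed more than expected, it tries a more cautious one, and otherwise a less cautious one. Now suppose that applicants come from two regions with different resources. There are two unknown numbers, and each year brings feedback on both. Does the foundation need much longer?

For one unknown number, Lechner et al. (2023) give a strong guarantee. In their batch protocol, $O(\log\frac1\epsilon)$ rounds suffice for totally ordered graph classes, provided that the hypothesis class and the joint manipulation loss class have finite VC-dimension. The number of rounds depends neither on these dimensions nor on the number of graphs. The reason is that the learner need not identify the graph. Some list of $O(1/\epsilon)$ classifiers contains a good one for every graph, and this list can be searched by bisection.

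One might expect two budgets to call for a list of size $O(1/\epsilon^2)$, and so for twice as many rounds. We show that the list may need $2^{\tilde\Omega(1/\epsilon)}$ classifiers. When one budget rises and the other falls, the set of good classifiers can change exponentially many times. A learner with polynomial batch sizes then needs almost $1/\epsilon$ rounds. We also prove that, up to logarithmic factors, no problem with a fixed number of groups is harder than this.

### 1.1. Related Work

Strategic classification was formalized by Hardt et al. (2016). Manipulation graphs are due to Zhang & Conitzer (2021), and the strategic loss to Lechner & Urner (2022). The closest work is Lechner et al. (2023). We use their protocol, success criterion and dimensions. We also follow their plan of computing candidates from the labeled sample and eliminating them with manipulated batches. They give no lower bound on the rounds needed by improper learners.

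Groups with different manipulation costs were studied by Hu et al. (2019) and Milli et al. (2019), and later by Diana et al. (2024). Those works concern welfare and fairness. We ask how many deployments are needed when the groups' budgets are unknown.

Other models of unknown manipulations have their own lower bounds. Shao et al. (2023) let each agent have a private radius. Cohen et al. (2024) and Ahmadi et al. (2024) treat general finite graph classes, with bounds that depend on the size of the class. These works use labeled feedback and post-manipulation error. Rosenfeld & Rosenfeld (2024) allow a single deployment, and Montasser et al. (2021) count calls to an attack oracle. To our knowledge, no earlier result separates one unknown budget from two in round complexity, or gives a dimension-free round bound for several groups.

We use three existing ideas.

- The $N\times N$ greater-than matrix has margin of order $1/\log N$ (Forster et al., 2003; see also Srinivasan & Yehudayoff, 2023). Lemma 3.3 is a form of this known fact.
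- Our manipulations are translations in many directions, separated by linear functions. This was inspired by the induced matchings of Fischer et al. (2002).
- Our upper bound quantizes the Peaceman–Rachford iteration (Lions & Mercier, 1979), whose averaged iterates are known to converge at rate $O(1/t)$ (Davis & Yin, 2016). We combine it with the standard threshold rounding of fractional vertex covers in bipartite graphs.

### 1.2. Overview of the results

We study $k$-group graph classes, in which each group has its own totally ordered class of graphs (Definition 2.2). The case $k=1$ is that of Lechner et al. (2023).

Section 3 gives lower bounds for $k=2$. As a warm-up, we show that proper learners admit no round bound in terms of $\epsilon$, $\delta$ and the VC-dimensions (Observation 3.1). Our main result, Theorem 3.2, applies to all learners. For each small $\epsilon$, it gives a halfspace problem on which $T$ rounds with batches of size $m$ can succeed only if
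$$T\log(m+1)=\Omega\left(\frac{1}{\epsilon\sqrt{\log(1/\epsilon)}}\right).$$

Section 4 gives an improper learner for every $k$-group class with VC-dimensions at most $d$. For fixed $k$, it uses $O(\min\{d,\frac1\epsilon\}\log\frac1\epsilon)$ rounds and polynomially many samples (Theorem 4.1). The two bounds match up to logarithmic factors (Corollary 4.2). We make no claim of computational efficiency, or of optimal dependence on $k$.

All proofs are in the appendices.

## 2. Setup

**Strategic classification.** Let $P$ be a distribution over $\mathcal X\times\{0,1\}$ with marginal $P_{\mathcal X}$, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A manipulation graph $g$ is a directed graph on $\mathcal X$, and $B_g(x)$ is the set of out-neighbors of $x$. For a classifier $f$, the *manipulation loss* and the *strategic loss* are
$$\ell^{\rm mani}(g,f,x)=\mathbf 1\big[f(x)=0\text{ and }B_g(x)\cap f^{-1}(1)\neq\emptyset\big],$$
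$$\ell^g(f,x,y)=\max\{\mathbf 1[f(x)\ne y],\ \ell^{\rm mani}(g,f,x)\}.$$
A positive agent thus incurs loss exactly when $f(x)=0$, whatever the graph. A negative agent incurs loss exactly when $f$ accepts a point of $\{x\}\cup B_g(x)$.

We write $L^g_P$ and $L^g_S$ for the expected and empirical strategic loss, and $\mathrm{opt}^g_P(\mathcal H)=\inf_{h\in\mathcal H}L^g_P(h)$. The true graph $g^\to$ belongs to a known class $\mathcal G$.

**Definition 2.1** (Strategic batch learning; Lechner et al., 2023). The learner receives a labeled sample from $P^{m_0}$ and publishes $\hat h^0$. In round $t=1,\dots,T$, a fresh batch of $m_t$ agents is drawn from $P_{\mathcal X}$. Each agent $x$ with $\ell^{\rm mani}(g^\to,\hat h^{t-1},x)=1$ moves to an arbitrary accepted point of $B_{g^\to}(x)$, and all others stay. The learner sees the resulting positions and publishes $\hat h^t$.

The learner *$(\epsilon,\delta)$-learns* $(\mathcal H,\mathcal G)$ if, for all $P$, all $g^\to\in\mathcal G$ and all choices of destinations,
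$$L_P^{g^\to}(\hat h^T)\le \mathrm{opt}_P^{g^\to}(\mathcal H)+\epsilon$$
with probability at least $1-\delta$. It is *proper* if it publishes only members of $\mathcal H$.

**Orders and dimensions.** Following Lechner et al. (2023), write $g\preceq_{\mathcal H}g'$ if $\ell^{\rm mani}(g,h,x)\le\ell^{\rm mani}(g',h,x)$ for all $h\in\mathcal H$ and $x\in\mathcal X$. This holds in particular if $g$ is a subgraph of $g'$. Let $(\mathcal G\times\mathcal H)_{\ell^{\rm mani}}$ be the class of functions $\ell^{\rm mani}(g,h,\cdot)$ with $g\in\mathcal G$ and $h\in\mathcal H$. The *dimension* of the problem is
$$d(\mathcal H,\mathcal G)=\max\{1,\ \mathrm{VC}(\mathcal H),\ \mathrm{VC}((\mathcal G\times\mathcal H)_{\ell^{\rm mani}})\}.$$

**Definition 2.2** ($k$-group class). Let $\mathcal X_1,\dots,\mathcal X_k$ be a known partition of $\mathcal X$, with empty parts allowed. For each $i$, let $\mathcal G_i$ be a nonempty class of graphs that is totally ordered by $\preceq_{\mathcal H}$ and whose edges all start in $\mathcal X_i$. Then
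$$\mathcal G=\{g_1\cup\dots\cup g_k: g_i\in\mathcal G_i\}$$
is a *$k$-group class*.

The main example is the *budget class* $\mathcal G_c$ of a cost function $c$ on a Euclidean space. Group $i$ has an unknown budget $r^{(i)}\ge0$, and $x\in\mathcal X_i$ can move to $z$ if and only if $c(z-x)\le r^{(i)}$. An agent's group is determined by its original features, and a manipulation may take it outside $\mathcal X_i$.

**Measurability.** In Section 3.2, classifiers are Borel, so their manipulation sets are analytic and hence measurable. In Section 4 we make the usual measurability assumptions of VC theory, also for pointwise limits of loss functions and for manipulation sets. These hold automatically on countable domains.

## 3. Lower Bounds for Two Groups

### 3.1. Class of Singletons

The logarithmic bound for one group is achieved by a proper learner. A small example shows why two groups require improper learners.

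**Observation 3.1.** *For every $N$ there is a finite two-group problem of dimension at most $2$ on which every proper $(\frac14,\frac12)$-learner needs at least $\log_3(N/2)$ rounds. This holds for all batch sizes, even when $\mathrm{opt}_P^{g^\to}(\mathcal H)=0$.*

Each hypothesis in this example accepts one of $N$ ordered points. One group can reach an initial segment of these points, and the other a final segment. The learner must find the single point between them. An improper learner avoids the search by rejecting everything. A lower bound for all learners must rule out every such alternative.

### 3.2. Class of Halfspaces

Set $\epsilon_n=1/(2304\,n\sqrt{\ln n})$.

**Theorem 3.2.** *For every sufficiently large $n$ there are*

- *a space $\mathcal X=\mathbb R^{D+1}$ with $D=O(n^3)$, split into two groups by a hyperplane,*
- *a convex, symmetric cost $c:\mathcal X\to[0,\infty)$ that vanishes only at $0$,*
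- *a distribution $P$ that is a mixture of three standard Gaussians on parallel hyperplanes, and*
- *a set $\mathcal H_n$ of $2^n$ halfspaces with $d(\mathcal H_n,\mathcal G_c)\le 2n$,*

*such that the following holds for every class $\mathcal H\supseteq\mathcal H_n$, in particular for the class of all halfspaces. Every $(\epsilon_n,\frac12)$-learner for $(\mathcal H,\mathcal G_c)$ with batch sizes $m_1,\dots,m_T$ satisfies*
$$\sum_{t=1}^T\log_2(m_t+1)\ \ge\ \frac n2 .$$
*The learner may be randomized and improper, may know $P$, and may be shown every agent's label and original position. The bound also holds if each moving agent picks a cheapest accepted point whenever one exists.*

If one budget is known, or the ratio of the two budgets is known, the graph class is totally ordered. Then $O(\log\frac1\epsilon)$ rounds suffice for halfspaces under the same cost function.

We now describe the example. It starts from vectors that encode an order with a large margin.

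**Lemma 3.3.** *Let $N=2^n$ and $\gamma=1/(16n)$. For some $D=O(n^3)$ there are unit vectors $u_1,\dots,u_N,w_1,\dots,w_N\in\mathbb R^D$ with*
$$\langle w_j,u_i\rangle\le-\gamma\quad(i<j),\qquad \langle w_j,u_i\rangle\ge\gamma\quad(i\ge j).$$

**The distribution.** Let
$$R=2\sqrt{\ln n},\qquad s=\frac1{2R},\qquad b=2R+1,$$
so that $\epsilon_n=s\gamma/36$. Write points as $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^D$. The groups are $\mathcal X_1=\{x_0>-2b\}$ and $\mathcal X_2=\{x_0\le-2b\}$. For $\xi\sim\mathcal N(0,I_D)$, a labeled example is
$$\begin{cases}((0,\xi),\,1)&\text{with probability }1/2,\\ ((-b,\xi),\,0)&\text{with probability }1/4,\\ ((-3b,\xi),\,0)&\text{with probability }1/4.\end{cases}$$

**The cost.** For $i\in[N]$, define two segments of moves:
$$A_i=\{(b,\lambda u_i):s\le\lambda\le2R\},\qquad A'_i=\{(3b,-\lambda u_i):s\le\lambda\le 2R\}.$$
They bring the negative agents of groups 1 and 2, respectively, to the hyperplane of the positive agents. The two groups drift in opposite directions on the way.

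List the segments in the order $A_1,\dots,A_N,A'_N,\dots,A'_1$, and fix $0<\rho_0<\dots<\rho_{2N}\le s\gamma/3$. For $0\le t\le 2N$, take the convex hull of the origin, the first $t$ segments and their negatives. Let $K_t$ be its closed $\rho_t$-neighborhood. The next lemma supplies the cost $c$ and budgets $r_t$.

**Lemma 3.4.** *Let $K_0,\dots,K_M$ be compact, convex, symmetric sets with $0\in\operatorname{int}K_0$ and $K_{t-1}\subseteq\operatorname{int}K_t$. There are a finite, convex, symmetric function $c\ge0$ that vanishes only at $0$, and numbers $r_0<\dots<r_M$, such that $\{c\le r_t\}=K_t$ for all $t$.*

**The hard instances.** For $j\in[N]$, let $g^j$ give budget $r_{j-1}$ to group 1 and budget $r_{2N+1-j}$ to group 2. Under $g^j$, group 1 can afford $A_i$ for $i<j$, and group 2 can afford $A'_i$ for $i\ge j$. Let $\mathcal H_n$ consist of the halfspaces
$$h_j(x)=\mathbf 1[x_0+\langle w_j,\bar x\rangle\ge0],\qquad j\in[N].$$
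All the drifts just listed point away from $h_j$. This gives $h_j$ a small advantage over the constant classifiers, which have loss $\frac12$.

**Lemma 3.5.** *For every $j$, $L_P^{g^j}(h_j)\le\frac12-3\epsilon_n$.*

Once the groups can drift in opposite directions along one line, no classifier keeps this advantage.

**Lemma 3.6.** *Suppose that under $g$, for some $i$, group 1 can afford all of $A_i$ and group 2 can afford all of $A_i'$. Then every classifier $f$ has $L_P^g(f)\ge\frac12-n^{-2}$.*

For $j<j'$, this situation arises when we combine the first budget of $g^{j'}$ with the second budget of $g^j$. We deduce that a single classifier is good for at most $1/\epsilon_n$ of the $2^n$ instances. The learner therefore needs almost $n$ bits of information about $j$. Each agent's response changes at most once as $j$ increases, so a batch of $m$ agents supplies at most $\log_2(m+1)$ bits.

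The dependence on batch size is unavoidable for these $N$ instances. Since the sets $K_t$ are strictly nested, the probability that a negative agent of group 1 stays rejected under $h_1$ is strictly decreasing in $j$. One sufficiently large batch thus identifies $j$. We also note that $c$ is built from exponentially many pieces and depends on $n$. The theorem makes no claim about particular costs such as the Euclidean norm.

## 4. Improper Learning for General VC-Classes

We next show that the example is extremal up to logarithmic factors.

**Theorem 4.1.** *Let $\mathcal G$ be a $k$-group class with $d=d(\mathcal H,\mathcal G)<\infty$, and let $\epsilon,\delta\in(0,\frac12]$. Algorithm 1 is an improper $(\epsilon,\delta)$-learner for $(\mathcal H,\mathcal G)$ with*
$$T=O\left(k\min\Big\{d,\frac{k^{5/2}}\epsilon\Big\}\log\frac k\epsilon\right)$$
*rounds and sample sizes*
$$m_0=O\left(\frac{k^2}{\epsilon^2}\Big(d\log\frac k\epsilon+\log\frac1\delta\Big)\right),\qquad m_t=O\left(\frac{k^2}{\epsilon^2}\log\frac k{\epsilon\delta}\right)\quad(t\ge1).$$
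*For $k=1$ it uses $O(\log\frac1\epsilon)$ rounds.*

The last statement recovers the round bound of Lechner et al. (2023), with an improper learner.

**Corollary 4.2.** *Fix $k\ge2$ and $\delta\in(0,\frac12]$, and let $d$ and $1/\epsilon$ be sufficiently large. All $k$-group problems of dimension at most $d$ can be $(\epsilon,\delta)$-learned with polynomial sample sizes in*
$$O\big(\min\{d,1/\epsilon\}\log(1/\epsilon)\big)$$
*rounds. Conversely, consider any learning rule whose batch sizes are bounded by a fixed polynomial in $1/\epsilon$ and the problem's dimension. On some such problem, it needs*
$$\Omega\big(\min\{d,1/\epsilon\}/\log^{3/2}(1/\epsilon)\big)$$
*rounds.*

The learner works with classifiers that come with a promise it can test.

**Definition 4.3** (Candidate). A *candidate* is a tuple $C=(f,W,I_1,\dots,I_k)$. Here $f$ is a classifier, $W\subseteq f^{-1}(0)$, and $I_i$ is an initial segment of $\mathcal G_i$. We require
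$$\ell^{\rm mani}(g,f,x)=0\quad\text{for all } i,\ g\in I_i\text{ and }x\in W\cap\mathcal X_i.$$
The *promised loss* of $C$ is
$$\Lambda(C)=P[y=1,\ f(x)=0]+P[y=0,\ x\notin W].$$
The candidate is *valid* if $g_i^\to\in I_i$ for all $i$, where $g^\to=g_1^\to\cup\dots\cup g_k^\to$.

If agents leave $W\cap\mathcal X_i$ after $f$ is published, then $g_i^\to\notin I_i$. If few agents leave $W$, the loss of $f$ is not much more than $\Lambda(C)$. The main task is to find a short list that contains a good valid candidate.

**Lemma 4.4.** *Let $\eta=1/q$ for an integer $q\ge2$. From a labeled sample of size $O((d+\log\frac1\delta)/\eta^2)$, one can construct a nonempty list $\mathcal C$ of candidates with*
$$\log|\mathcal C|=O\big(\min\{d,\ k^{3/2}/\eta\}\log(k/\eta)\big).$$
*With probability at least $1-\delta/3$, it contains a valid candidate $C^*$ with $\Lambda(C^*)\le\mathrm{opt}_P^{g^\to}(\mathcal H)+6k\eta$. For $k=1$, the list also satisfies $|\mathcal C|\le q(q+1)$.*

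To prove this, we associate with each $g\in\mathcal G_i$ a convex set of loss vectors on the sample. These sets are nested within each group. A good classifier can be obtained from any point of small mean that is close to the $k$ sets of the true graph. Appendix A shows that, for fixed $k$, a list of $2^{\tilde O(1/\eta)}$ points contains such a point for every graph, in any dimension.

---

**Algorithm 1** Strategic batch learning for $k$ groups

1. Set $\eta=1/\lceil12k/\epsilon\rceil$. Split the labeled sample into $S$ and $S'$.
2. Build $\mathcal C$ from $S$ by Lemma 4.4.
3. For each $C\in\mathcal C$, use $S'$ to compute empirical estimates $\hat\Lambda(C)$ of $\Lambda(C)$ and $\hat\mu_i(C)$ of $P_{\mathcal X}(W\cap\mathcal X_i)$.
4. Set $\mathcal A\leftarrow\mathcal C$ and $\hat f\leftarrow0$.
5. **While** $\mathcal A\ne\emptyset$:
   - Choose $C=(f,W,I_1,\dots,I_k)\in\mathcal A$ such that each of the sets
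   $$\mathcal A_0=\{C'\in\mathcal A:\hat\Lambda(C')\ge\hat\Lambda(C)\},\qquad\mathcal A_i=\{C'\in\mathcal A:I_i(C')\subseteq I_i\}\quad(i\in[k])$$
   has size at least $|\mathcal A|/(k+1)$.
   - Publish $f$. Let $F_i$ be the fraction of the next batch observed in $W\cap\mathcal X_i$.
   - **If** $F_i<\hat\mu_i(C)-2\eta$ for some $i$, remove $\mathcal A_i$ from $\mathcal A$.
   - **Otherwise**, set $\hat f\leftarrow f$ and remove $\mathcal A_0$ from $\mathcal A$.
6. Publish $\hat f$ from now on.

---

The test counts only agents who remain rejected. It is therefore unaffected by how moving agents choose their destinations.

## 5. Ethics discussion

A single manipulation budget is a substantive assumption about a population. Our results show that guarantees on learning time can depend heavily on it, even when the learner knows which of two groups has more resources. This matters because each round subjects people to a rule that is still being tested. Algorithm 1 controls only the total loss of its final classifier. It does not control the loss of the trial classifiers or the division of loss between groups, and a deployment would need to address both.

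## A. Note on chains of convex sets

A *chain* is a family of sets that is totally ordered by inclusion. Let $\operatorname{pr}_U$ denote the projection onto a nonempty closed convex set $U$ in a Euclidean space. We use two standard facts. The reflection $2\operatorname{pr}_U-\mathrm{Id}$ is nonexpansive, and
$$\|z-\operatorname{pr}_Uy\|^2\le\|z-y\|^2-\operatorname{dist}(y,U)^2\qquad\text{for all }z\in U.\tag{1}$$

**Lemma A.1.** *Let $\mathcal U_1,\dots,\mathcal U_\nu$ be chains of nonempty closed convex sets in a Euclidean space $E$, and let $\eta\in(0,\frac12]$. There is a finite set $\mathcal P\subseteq E$ with*
$$|\mathcal P|\le\exp\big(O(\nu^{3/2}\eta^{-1}\log(\nu/\eta))\big)$$
*and the following property. Whenever $U_1\in\mathcal U_1,\dots,U_\nu\in\mathcal U_\nu$ have a common point of norm at most $1$, some $p\in\mathcal P$ is within distance $\eta$ of every $U_i$.*

*Proof.* Let $\sigma=\eta/(3\sqrt\nu)$ and $J=\lceil1/\sigma\rceil$. Define the *code* of a set $U$ at a point $y$ to be $\lfloor\operatorname{dist}(y,U)^2/\sigma^2\rfloor$. If $U\subseteq U'$ have the same code at $y$, then (1), applied to $U'$ and $z=\operatorname{pr}_Uy$, gives
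$$\|\operatorname{pr}_Uy-\operatorname{pr}_{U'}y\|\le\sigma.$$
For each $i$, each $y$ and each code attained at $y$ by a member of $\mathcal U_i$, fix one such member as a representative.

*The iteration.* Let $U_1,\dots,U_\nu$ have a common point $p^*$ with $\|p^*\|\le1$. Work in $E^\nu$, with the norm $\|y\|^2=\sum_i\|y_i\|^2$. Let $U=\prod_iU_i$, and let $V$ be the diagonal subspace. The point $y^*=(p^*,\dots,p^*)$ lies in $U\cap V$ and has norm at most $\sqrt\nu$.

Start from $y^0=0$. Given $y^t$, let $z_i^t$ be the projection of $y_i^t$ onto the representative in $\mathcal U_i$ that has the same code as $U_i$ at $y_i^t$. Then
$$\|z^t-\operatorname{pr}_Uy^t\|\le\sqrt\nu\,\sigma=\eta/3.\tag{2}$$
Set
$$v^t=\operatorname{pr}_V(2z^t-y^t),\qquad y^{t+1}=2v^t-(2z^t-y^t).$$
The reflections in $U$ and in $V$ are nonexpansive and fix $y^*$. By (2), each step therefore increases the distance to $y^*$ by at most $2\eta/3$. Hence
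$$\|y^t-y^*\|\le\sqrt\nu+2t\eta/3.\tag{3}$$

*Accuracy.* Let $\bar v$ and $\bar z$ be the averages of $v^t$ and $z^t$ over $0\le t<J$. Since $v^t-z^t=(y^{t+1}-y^t)/2$, telescoping and (3) give
$$\|\bar v-\bar z\|=\frac{\|y^J\|}{2J}\le\frac{\sqrt\nu}J+\frac\eta3\le\frac{2\eta}3.$$
By (2) and convexity, $\bar z$ is within $\eta/3$ of $U$. So $\bar v=(p,\dots,p)$ is within $\eta$ of $U$, and $p$ is within $\eta$ of every $U_i$.

*Counting.* The point $p$ is determined by the $\nu J$ codes used. For $t<J$, (3) gives $\operatorname{dist}(y_i^t,U_i)\le3\sqrt\nu$, so every code is an integer in $[0,81\nu^2/\eta^2]$. Let $\mathcal P$ be the set of all resulting points $p$. Then $|\mathcal P|\le(1+81\nu^2/\eta^2)^{\nu J}$. ∎

## B. Proofs

### B.1. Lower Bounds for Two Groups

#### B.1.1. Class of Singletons

*Proof of Observation 3.1.* Let $\mathcal X=\{x_1,x_2\}\cup[N]$, with $\mathcal X_2=\{x_2\}$ and all other points in $\mathcal X_1$. Let $\mathcal H$ consist of the indicators of single points of $[N]$. For $a_1,a_2\in[N]$, take the graph with edges from $x_1$ to every $z<a_1$ and from $x_2$ to every $z>a_2$. These graphs form a two-group class. Only $x_1$ and $x_2$ can move, so the dimension is at most $2$.

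Let $P$ be uniform on $(x_1,0)$ and $(x_2,0)$, and let $a_1=a_2=j$. The indicator of $j$ has loss $0$, and every other hypothesis has loss $\frac12$.

Fix the learner's random seed and all unmanipulated samples. The response to the indicator of $z$ depends only on whether $z<j$, $z=j$ or $z>j$. The output therefore takes at most $3^T$ values as $j$ varies. For uniformly random $j$, the success probability is at most $3^T/N$. ∎

#### B.1.2. Class of Halfspaces

Let $\varphi$ be the standard normal density, and let $Q(a)=\int_a^\infty\varphi$.

*Proof of Lemma 3.3.* Identify $[N]$ with the leaves of a complete binary tree of depth $n$, from left to right. Let $a_i$ be the indicator vector of the nodes at which the path to leaf $i$ turns left. Let $a'_j$ be the indicator vector of the nodes at which the path to leaf $j$ turns right. Then $\langle a_i,a'_j\rangle=\mathbf 1[i<j]$. The vectors
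$$\tilde u_i=\frac{(-a_i,\frac12)}{\sqrt{n+1}},\qquad\tilde w_j=\frac{(a'_j,1)}{\sqrt{n+1}}$$
have norm at most $1$. The inner products $\langle\tilde w_j,\tilde u_i\rangle$ have the required signs and absolute value $1/(2(n+1))$.

We use the following form of the lemma of Johnson & Lindenstrauss (1984). For any $M\ge2$ points in the unit ball and any $\zeta\in(0,1)$, some linear map into dimension $O(\zeta^{-2}\log M)$ changes all their inner products and squared norms by at most $\zeta$.

Apply it with $M=2N$ and $\zeta=1/(4(n+1))$, so that $D=O(n^3)$. The inner products above keep their signs and have absolute value at least $1/(4(n+1))$. The images are nonzero and have squared norm at most $2$. Normalizing them gives margin at least $1/(8(n+1))\ge\gamma$. ∎

*Proof of Lemma 3.4.* Let $\|\cdot\|_{(t)}$ be the norm with unit ball $K_t$. Start with $c_0=\|\cdot\|_{(0)}$ and $r_0=1$. Given $c_{t-1}$, choose $r_t$ larger than both $r_{t-1}$ and $\max_{K_t}c_{t-1}$. Let $\kappa_t=\max_{v\in K_{t-1}}\|v\|_{(t)}$, which is less than $1$, and set
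$$c_t(v)=\max\left\{c_{t-1}(v),\ r_t\,\frac{\|v\|_{(t)}-\kappa_t}{1-\kappa_t}\right\}.$$
This function is convex and symmetric, and $\{c_t\le r_t\}=K_t$. It equals $c_{t-1}$ on $K_{t-1}$ and is at least $c_{t-1}$ elsewhere. The sublevel sets at $r_0,\dots,r_{t-1}$ are therefore unchanged, and $c_t$ vanishes only at $0$. Take $c=c_M$. ∎

*Proof of Lemma 3.5.* Consider the linear function $\psi(v)=v_0+\langle w_j,\bar v\rangle$, which has norm $\sqrt2$.

For $i<j$, it is at most $b-s\gamma$ on $A_i$ and at most $-b+2R<0$ on $-A_i$. Passing to the $\rho_{j-1}$-neighborhood adds at most $\sqrt2\,s\gamma/3\le s\gamma/2$. Hence
$$\max_{K_{j-1}}\psi\le b-s\gamma/2.$$
For $i\ge j$, $\psi$ is at most $3b-s\gamma$ on $A_i'$ and negative on $-A_i'$. On every $\pm A_i$ it is at most $b+2R\le3b-s\gamma$. Hence
$$\max_{K_{2N+1-j}}\psi\le3b-s\gamma/2.$$

Both sets contain the zero move. So a negative agent of either group incurs loss only if $\langle w_j,\xi\rangle\ge s\gamma/2$. Half of the positive mass is rejected. Since $\varphi\ge\frac13$ on $[0,\frac12]$,
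$$L_P^{g^j}(h_j)\le\frac14+\frac12Q(s\gamma/2)\le\frac12-\frac{s\gamma}{12}=\frac12-3\epsilon_n.\qquad∎$$

*Proof of Lemma 3.6.* Let $\tau=Q(R)$, so that $\tau\le\frac12e^{-R^2/2}=\frac1{2n^2}$. We first show that
$$Q(a-s)-2Q(a)\le\tau\qquad\text{for all }a\in\mathbb R.\tag{4}$$
The left side equals $\int_a^\infty(\varphi(t-s)-2\varphi(t))\,dt$. For $t\le R+s$, using $sR=\frac12$ and $s\le\frac12$,
$$\frac{\varphi(t-s)}{\varphi(t)}=e^{st-s^2/2}\le e^{5/8}<2.$$
The integral is therefore at most $\int_{R+s}^\infty\varphi(t-s)\,dt=\tau$.

Write $\xi=\xi^\perp+tu_i$, where $\xi^\perp$ is orthogonal to $u_i$ and $t$ is an independent standard normal variable. Condition on $\xi^\perp$, and let
$$Z=\{t\in[-R,R]:f(0,\xi^\perp+tu_i)=1\}.$$
If $Z$ is empty, the positive agents alone contribute loss at least $\frac12-\tau$. Otherwise, let $\alpha=\inf Z$ and $\beta=\sup Z$. The following agents incur loss.

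- Positive agents with $t\in[-R,\alpha)\cup(\beta,R]$ are rejected. This range has probability $Q(-\alpha)+Q(\beta)-2\tau$.
- A negative agent of group 1 with $t\in[-R,\beta-s)$ has some $t'\in Z$ with $s<t'-t\le2R$. It reaches an accepted point by a move in $A_i$. This range has probability at least $1-Q(\beta-s)-\tau$.
- Likewise, a negative agent of group 2 with $t\in(\alpha+s,R]$ reaches an accepted point by a move in $A_i'$. This range has probability at least $1-Q(-\alpha-s)-\tau$.

Weighting these by $\frac12,\frac14,\frac14$, the conditional loss is at least
$$\frac12-\frac{Q(\beta-s)-2Q(\beta)}4-\frac{Q(-\alpha-s)-2Q(-\alpha)}4-\frac{3\tau}2.$$
By (4), this is at least $\frac12-2\tau\ge\frac12-n^{-2}$. Averaging over $\xi^\perp$ completes the proof. ∎

*Proof of Theorem 3.2.* Use the construction of Section 3.2. Take $n$ large enough that $n^{-2}\le\epsilon_n$ and $1+\log_2(1/\epsilon_n)\le n/2$.

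*Step 1: the dimension.* Clearly $\mathrm{VC}(\mathcal H_n)\le n$. For a fixed hypothesis, the manipulating points of each group form a nested family as that group's budget varies. So $(\mathcal G_c\times\mathcal H_n)_{\ell^{\rm mani}}$ has at most $2^n(M+1)^2$ patterns on $M$ points. For $M=2n+1$ and large $n$, this is less than $2^M$.

*Step 2: each classifier is good for few instances.* Call $f$ *good for $j$* if $L_P^{g^j}(f)\le\frac12-2\epsilon_n$. By Lemma 3.5, every successful output under $g^j$ is good for $j$. Let $e_j(f)\in[0,\frac14]$ be the contribution of the negative agents of group 1 to $L_P^{g^j}(f)$.

Suppose that $f$ is good for $j$, and let $j'>j$. Let $g$ give group 1 its budget from $g^{j'}$ and group 2 its budget from $g^j$. Then group 1 can afford $A_j$, and group 2 can afford $A_j'$. The loss on positive agents does not depend on the graph, so Lemma 3.6 gives
$$\frac12-\epsilon_n\le L_P^g(f)=L_P^{g^j}(f)+e_{j'}(f)-e_j(f).$$
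Thus $e_{j'}(f)\ge e_j(f)+\epsilon_n$. It follows that $f$ is good for at most $1+1/(4\epsilon_n)\le1/\epsilon_n$ indices.

*Step 3: each batch has few outcomes.* We fix the destinations independently of $j$. For a classifier $f$ and a rejected point $x$, let $t(x,f)$ be the least $t$ such that $x+K_t$ contains an accepted point. If there is no such $t$, the agent stays in every instance. Otherwise, fix an accepted point $z(x,f)\in x+K_{t(x,f)}$. If a cheapest accepted point exists, it lies in this set, and we choose it.

Under $g^j$, the agent moves to $z(x,f)$ if its budget is at least $r_{t(x,f)}$, and stays otherwise. Each group's budget is monotone in $j$. So each agent's observed position changes at most once as $j$ runs from $1$ to $N$. For a fixed classifier and a fixed unmanipulated batch of size $m$, the observed batch therefore takes at most $m+1$ values.

*Step 4: counting.* Fix the learner's random seed and all unmanipulated samples, including their labels. Their joint distribution does not depend on $j$. By Step 3 and induction on the rounds, the transcript takes at most $\prod_t(m_t+1)$ values as $j$ varies. This remains true if labels and original positions are shown to the learner.

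By Step 2, the learner succeeds for at most $\epsilon_n^{-1}\prod_t(m_t+1)$ indices. On the other hand, the expected number of indices for which it succeeds is at least $N/2$. Therefore
$$\sum_{t=1}^T\log_2(m_t+1)\ge n-1-\log_2(1/\epsilon_n)\ge n/2.\qquad∎$$

### B.2. Improper Learning for General VC-Classes

We use the following standard facts.

**(F1)** A binary class of VC-dimension at most $v$, where $v\ge1$, has an $\eta$-cover of size $(2/\eta)^{O(v)}$ in the $L_2$ norm of any empirical distribution (Haussler, 1995). By chaining, its Rademacher complexity on $m$ points is $O(\sqrt{v/m})$.

**(F2)** Taking the convex hull does not change Rademacher complexity. The class of pointwise maxima of $k$ classes has Rademacher complexity at most the sum of theirs. For a $[0,1]$-valued class, with probability at least $1-\delta$, all empirical means differ from their expectations by at most twice the Rademacher complexity plus $O(\sqrt{\log(2/\delta)/m})$. See Mohri et al. (2018).

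*Proof of Lemma 4.4.* Say that a function $\lambda:\mathcal X\times\{0,1\}\to[0,1]$ *covers* a graph $g$ if
$$\lambda(x,0)+\lambda(z,1)\ge1\qquad\text{for all }x\text{ and all }z\in\{x\}\cup B_g(x).$$
This property is preserved under pointwise limits, convex combinations and pointwise increases.

If $h\in\mathcal H$ and $g\preceq_{\mathcal H}g'$, then $\ell^{g'}(h,\cdot,\cdot)$ covers $g$. Indeed, let $z\in\{x\}\cup B_g(x)$ and suppose that $\ell^{g'}(h,z,1)=0$. Then $h(z)=1$, so $\ell^g(h,x,0)=1$, and hence $\ell^{g'}(h,x,0)=1$.

*Step 1: function classes.* For $g\in\mathcal G_i$, let $\mathcal L_i(g)$ be the closure of
$$\{\ell^{g'}(h,\cdot,\cdot):h\in\mathcal H,\ g'\in\mathcal G_i,\ g\preceq_{\mathcal H}g'\}$$
in the product space $\{0,1\}^{\mathcal X\times\{0,1\}}$. These sets are nonempty and compact, and they shrink as $g$ increases. Every member of $\mathcal L_i(g)$ covers $g$. The closure serves the same purpose as the ultrafilter extension of Lechner et al. (2023): it handles initial segments with no largest element. Let $\mathcal L_i=\bigcup_{g\in\mathcal G_i}\mathcal L_i(g)$.

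For $g=g_1\cup\dots\cup g_k$, the manipulation set of $(g_i,h)$ is that of $(g,h)$ intersected with $\mathcal X_i$. So every strategic loss function of a pair in $\mathcal G\times\mathcal H$ or $\mathcal G_i\times\mathcal H$ is the maximum of two functions from classes of VC-dimension at most $d$. By Sauer's lemma, these loss classes have VC-dimension $O(d)$. Closure adds no patterns on finite sets, so the same holds for $\mathcal L_i$.

By (F1) and (F2), a sample $S$ of size $m=O((d+\log\frac1\delta)/\eta^2)$ satisfies the following with probability at least $1-\delta/3$:
$$\big|\mathbb E_S\max_i\lambda_i-\mathbb E_P\max_i\lambda_i\big|\le k\eta\qquad\text{for all }\lambda_1\in\operatorname{conv}\mathcal L_1,\dots,\lambda_k\in\operatorname{conv}\mathcal L_k.\tag{5}$$
This includes every $\ell^g(h,\cdot,\cdot)=\max_i\ell^{g_i}(h,\cdot,\cdot)$ with $g\in\mathcal G$ and $h\in\mathcal H$.

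*Step 2: a short list of points.* View restrictions to $S$ as vectors in $\mathbb R^m$, with the norm $\|p\|^2=\mathbb E_Sp^2$. Define
$$U_i(g)=\operatorname{conv}(\mathcal L_i(g)|_S)+\mathbb R_{\ge0}^m\quad(g\in\mathcal G_i),\qquad U_0(a)=\{p:\mathbb E_Sp\le a\}\quad(a\in\mathbb R).$$
These form $k+1$ chains of nonempty polyhedra. We construct a finite set $\mathcal P$ such that, for all $g=g_1\cup\dots\cup g_k\in\mathcal G$ and $h\in\mathcal H$, some $p\in\mathcal P$ satisfies
$$\mathbb E_Sp\le L_S^g(h)+\eta\qquad\text{and}\qquad\operatorname{dist}(p,U_i(g_i))\le\eta\quad\text{for all }i\in[k].\tag{6}$$

The vector $\ell^g(h,\cdot,\cdot)|_S$ has norm at most $1$. It lies in $U_0(L_S^g(h))$ and in every $U_i(g_i)$. Also, $\mathbb E_S$ is $1$-Lipschitz in our norm. Each of the following constructions therefore gives (6).

- Lemma A.1 with $\nu=k+1$ gives $\log|\mathcal P|=O(k^{3/2}\eta^{-1}\log(k/\eta))$.
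- An $\eta$-cover of all vectors $\ell^g(h,\cdot,\cdot)|_S$ gives $\log|\mathcal P|=O(d\log(1/\eta))$, by (F1).
- Suppose that $k=1$. There are only finitely many distinct sets $U_1(g)$. For each $a\in\{0,\eta,\dots,1\}$, take the smallest one that meets $U_0(a)$, if any does, and pick a point of the intersection. This gives $|\mathcal P|\le q+1$. To obtain (6), round $L_S^g(h)$ up to the grid.

Use the smallest of the available sets.

*Step 3: from points to functions.* For $p\in\mathcal P$, define the initial segments
$$I_i=\{g\in\mathcal G_i:\operatorname{dist}(p,U_i(g))\le\eta\}.$$
Discard $p$ if any $I_i$ is empty. By (6), some point remains.

Fix $i$. The finite sets $\mathcal L_i(g)|_S$ with $g\in I_i$ are nested. Let $\Theta$ be the smallest, attained at $g_0\in I_i$. For each $\theta\in\Theta$, the sets
$$\{\lambda\in\mathcal L_i(g):\lambda|_S=\theta\},\qquad g\in I_i,$$
are nonempty, compact and nested. They have a common element $\lambda^\theta$, which covers every $g\in I_i$.

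Choose $u\in U_i(g_0)$ with $\|u-p\|\le\eta$. The vector $u$ dominates a convex combination $\sum_\theta a_\theta\theta$ coordinatewise. Set $\lambda_i=\sum_\theta a_\theta\lambda^\theta$. Then $\lambda_i\in\operatorname{conv}\mathcal L_i$, it covers every $g\in I_i$, and
$$\mathbb E_S(\lambda_i-p)_+\le\|u-p\|\le\eta.$$
Consequently, $\lambda=\max_i\lambda_i$ covers every graph in every $I_i$, and
$$\mathbb E_S\lambda\le\mathbb E_Sp+k\eta.\tag{7}$$

*Step 4: from functions to candidates.* For each $t\in\{\eta,2\eta,\dots,1\}$, let
$$f_t(z)=\mathbf 1[\lambda(z,1)<t],\qquad W_t=\{x:\lambda(x,0)\le1-t\}.$$
Let $x\in W_t$, $g\in I_i$ and $z\in\{x\}\cup B_g(x)$. Covering gives $\lambda(z,1)\ge t$, so $f_t(z)=0$. Thus $C_{p,t}=(f_t,W_t,I_1,\dots,I_k)$ is a candidate. Let $\mathcal C$ be the list of all these candidates. Its size is at most $q|\mathcal P|$, as required.

For $a\in[0,1]$, the fraction of thresholds $t$ with $a\ge t$ is at most $a$. The fraction with $a>1-t$ is at most $a+\eta$. Averaging over thresholds shows that, for each $p$, some $t$ has
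$$\Lambda(C_{p,t})\le\mathbb E_P\lambda+\eta.$$

Finally, assume (5). Choose $h\in\mathcal H$ with $L_P^{g^\to}(h)\le\mathrm{opt}_P^{g^\to}(\mathcal H)+\eta$, and let $p$ satisfy (6) for $g^\to$ and $h$. All candidates $C_{p,t}$ are valid. For the best $t$, we apply (5), (7), (6) and then (5) again:
$$\Lambda(C_{p,t})\le\mathbb E_Sp+(2k+1)\eta\le L_P^{g^\to}(h)+(3k+2)\eta\le\mathrm{opt}_P^{g^\to}(\mathcal H)+6k\eta.\qquad∎$$

*Proof of Theorem 4.1.*

*Number of rounds.* The active list $\mathcal A$ carries $k+1$ total preorders: inclusion of the segments $I_i$ for each $i$, and the reverse order of $\hat\Lambda$. Call a candidate *low* in a preorder if fewer than $|\mathcal A|/(k+1)$ active candidates lie weakly below it.

All low candidates lie weakly below a highest one. So each preorder has fewer than $|\mathcal A|/(k+1)$ low candidates, and some candidate is low in none. The choice in Step 5 of the algorithm is therefore possible.

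Each round removes at least a $1/(k+1)$ fraction of $\mathcal A$. The loop thus ends within $(k+1)\ln|\mathcal C|+1$ rounds. Since $\eta=\Theta(\epsilon/k)$, Lemma 4.4 gives the stated bounds on $T$.

*Estimates.* For a candidate $C=(f,W,I_1,\dots,I_k)$, let $M=\{x:\ell^{\rm mani}(g^\to,f,x)=1\}$, and define
$$\mu_i(C)=P_{\mathcal X}(W\cap\mathcal X_i),\qquad\Delta_i(C)=P_{\mathcal X}(W\cap\mathcal X_i\cap M).$$
Take $|S'|=O(\eta^{-2}\log(k|\mathcal C|/\delta))$, with $|\mathcal C|$ replaced by its bound from Lemma 4.4. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$, all estimates $\hat\Lambda$ and $\hat\mu_i$ are accurate to within $\eta$. The sum $|S|+|S'|$ satisfies the stated bound on $m_0$.

When $f$ is published, moving agents end in $f^{-1}(1)$, which is disjoint from $W$. An agent is therefore observed in $W\cap\mathcal X_i$ exactly when it starts in $(W\cap\mathcal X_i)\setminus M$. Given the past, $F_i$ is an average of independent indicators with mean $\mu_i(C)-\Delta_i(C)$, whatever the destinations.

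With $m_t=O(\eta^{-2}\log(kT/\delta))$, all $F_i$ in all rounds are within $\eta$ of their means with probability at least $1-\delta/3$. Since $T\le\mathrm{poly}(k/\epsilon)$, this is the stated bound on $m_t$. From now on, assume these two events and the event of Lemma 4.4.

*Failed tests.* If $g_i^\to\in I_i$, then $\Delta_i(C)=0$ by Definition 4.3, and so $F_i\ge\hat\mu_i(C)-2\eta$. A failed test for group $i$ therefore implies $g_i^\to\notin I_i$. No candidate in $\mathcal A_i$ is then valid. In particular, a failed test never removes $C^*$.

*Passed tests.* If all $k$ tests pass, then for every $i$,
$$\Delta_i(C)\le(\hat\mu_i(C)+\eta)-(F_i-\eta)\le4\eta.$$
A negative agent in $W$ incurs loss only if it lies in $M$. Hence
$$L_P^{g^\to}(f)\le\Lambda(C)+\sum_i\Delta_i(C)\le\Lambda(C)+4k\eta.$$

*Conclusion.* The list eventually becomes empty. So $C^*$ is removed in a round in which some $C$ with $\hat\Lambda(C)\le\hat\Lambda(C^*)$ passes all tests. Every candidate that passes later has a smaller value of $\hat\Lambda$. The last candidate $\hat C$ to pass therefore has $\Lambda(\hat C)\le\Lambda(C^*)+2\eta$. Its classifier is the output $\hat f$, and
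$$L_P^{g^\to}(\hat f)\le\mathrm{opt}_P^{g^\to}(\mathcal H)+6k\eta+2\eta+4k\eta\le\mathrm{opt}_P^{g^\to}(\mathcal H)+\epsilon.\qquad∎$$

*Proof of Corollary 4.2.* The upper bound is Theorem 4.1. For the lower bound, let
$$n=\left\lfloor\min\left\{\frac d2,\ \frac1{2304\,\epsilon\sqrt{\ln(1/\epsilon)}}\right\}\right\rfloor.$$
Then $n\le1/\epsilon$, and so $\epsilon\le\epsilon_n$. Take the problem $(\mathcal H_n,\mathcal G_c)$ of Theorem 3.2, adding empty groups if $k>2$. Its dimension is at most $2n\le\min\{d,1/\epsilon\}$. Polynomial batch sizes therefore satisfy $\log(m_t+1)=O(\log\frac1\epsilon)$. Theorem 3.2 gives $T=\Omega(n/\log\frac1\epsilon)$, which implies the claimed bound. ∎
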